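# Exact Conformal Coverage at the Square of the Leave-One-Out Approximation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate leave-one-out (ALO) formulas make jackknife-type intervals cheap, but they give up the distribution-free guarantee: on exchangeable data the coverage can be zero. We recover exact coverage $1-\alpha$ for every learner and every approximation formula, using $O(\log n)$ fits that do not involve the test point. If the approximate scores have error $s$, the regret relative to full conformal prediction is $\tilde O(s^2+1/n)$, whereas widening an interval by the error costs order $s$. In proportional-dimension regression, the expected length is at most $1+\tilde O(1/n)$ times the oracle length. Two lower bounds complement this result. The best valid rule built on all $n$ exact leave-one-out fits has worst-case regret of order $s^{4/3}$, which is $n^{-2/3}$ at $s=n^{-1/2}$. Moreover, any valid rule with polynomially small regret must hold out $\Omega(\log n)$ observations.

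## 1 Introduction

Full conformal prediction (FCP) has exact coverage and uses all observations for both training and calibration, but it refits the model for every test point and candidate response [15]. Jackknife+ and Jackknife-minmax [2] need only $n$ refits, made in advance. The first guarantees $1-2\alpha$. The second guarantees $1-\alpha$ by widening the interval by the largest influence of a training point.

Cong and Liu [5] replaced these $n$ refits by Newton-step ALO formulas. For Gaussian designs they showed that coverage and length change by $o(1)$. They asked whether working with the jackknife costs efficiency relative to FCP, and whether further acceleration is possible.

The underlying goal is a method with the cost of ALO and with the guarantee and efficiency of FCP. An $o(1)$ comparison cannot settle this, because splitting off a vanishing fraction of the data already achieves $o(1)$. Heuristically, holding out $m$ points costs $m/n$ in training and $1/m$ in calibration, so the rate to beat is $n^{-1/2}$. When the dimension is proportional to $n$, this is also the scale of one observation's influence. Widening by that influence therefore does not beat splitting.

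**Contribution.**

- We construct a prediction set from $O(\log n)$ fits and an arbitrary, untrusted ALO formula. Its coverage is at least $1-\alpha$ under exchangeability alone (Theorem 1).
- If the formula has error $s$, the coverage is at most $1-\alpha+6/(n+1)$ and the regret relative to FCP is $\tilde O(s^2+1/n)$ (Theorem 2). In a Gaussian linear model of the kind studied in [5], the relative excess length is $\tilde O(1/n)$ (Theorem 3).
- We determine the minimax regret of valid leave-one-out rules, which is of order $s^{4/3}$ (Theorem 4). We also show that our number of held-out points has the optimal order (Theorem 5).

**Related work.** The tournament correction [4] gives coverage $1-2\alpha$ for general approximations to FCP, typically at $n$ times their cost. Gasparin [7] obtains $1-\alpha$ for Jackknife+ by drawing the level uniformly from roughly $(0,2\alpha)$, a randomization that does not vanish as $n$ grows. The methods of [9, 10, 13] are exactly valid, but require a proven error bound and widen the set by it. Amann [1] proves asymptotic equivalence of FCP and jackknife methods under stability.

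Our analysis of the Newton step follows [6, 11], and the near-constancy of ALO weights appears in [3]. Random retraining was used to verify data attributions in [8]. The averaging argument behind Theorem 1 is in the spirit of agreement tests [12].

**Notations.** Let $N=n+1$ and $z_i=(x_i,y_i)$, with $z_N$ the test point. Fix $\alpha\in(0,1/2]$, and put $A=\lfloor\alpha N\rfloor$ and $k=\lceil\log_2N\rceil+1$. Each point carries an independent uniform tag. The *ranking* of $v\in\mathbb R^N$ gives rank 1 to the largest entry, with ties broken by tags. For two rankings, $d(\pi,\pi')=\max_b|\pi(b)-\pi'(b)|$. The symbol $\tilde O$ hides powers of $\log n$.

## 2 Preliminaries

### 2.1 Scores and surrogates

A *learner* assigns to each unordered training set $T$ a score function $\sigma(z;T)$, such as $|y-\hat\mu_T(x)|$. A *surrogate* assigns to each $z\in T$ a number $\tilde\sigma(z;T)$, intended to approximate $\sigma(z;T\setminus z)$. One *fit* returns both. A procedure is *valid* if it has coverage at least $1-\alpha$ for all learners, surrogates and exchangeable distributions.

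For nonempty $I\subseteq[N]$, let $Z_{-I}$ be the data without $I$, and set
$$
v_I(b)=\begin{cases}\sigma(z_b;Z_{-I}),&b\in I,\\ \tilde\sigma(z_b;Z_{-I}),&b\notin I.\end{cases}
$$
Let $\pi_I$ be the ranking of $v_I$, and write $\pi_j=\pi_{\{j\}}$. When $N\in I$, the vector $v_I$ comes from one fit that does not use the test point.

### 2.2 Full conformal prediction and regret

Let $t_b=v_{\{b\}}(b)$ be the exact leave-one-out scores in the augmented sample, and let $\tau$ be their ranking. FCP with these scores excludes a candidate exactly when $\tau(N)\le A$. Its coverage is $1-A/N$.

If $y_N$ has a positive conditional density $f$, the expected length of a set $\hat C$ is $\mathbb E[\mathbf 1\{y_N\in\hat C\}/f(y_N)]$. Thus length is coverage weighted by how atypical the covered point is. Measuring atypicality by rank gives the scale-free *regret*
$$
\mathcal R(\hat C)=\mathbb E\Big[\Big(1-\frac{\tau(N)}N\Big)\big(\mathbf 1\{y_N\in\hat C\}-\mathbf 1\{y_N\in\hat C^{\rm FCP}\}\big)\Big].
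$$
Writing $1-\tau(N)/N=(1-A/N)+(A-\tau(N))/N$ gives
$$
\mathcal R(\hat C)=\Big(1-\frac AN\Big)\Big(\mathbb P\{y_N\in\hat C\}-1+\frac AN\Big)+\mathbb E\Big[\frac{|\tau(N)-A|}N\mathbf 1\{y_N\in\hat C\,\triangle\,\hat C^{\rm FCP}\}\Big].\tag{1}
$$
The first term charges for overcoverage and the second for disagreement with FCP. Every valid procedure has $\mathcal R\ge-1/N$.

### 2.3 Leave-one-out approximation

Let $\hat\theta_T$ minimize
$$
F_T(\theta)=\sum_{i\in T}\rho(y_i-x_i^\top\theta)+\sum_{l=1}^pr(\theta_l),
$$
and use absolute residuals as scores. With $e_b=y_b-x_b^\top\hat\theta_T$, one Newton step [5, 11] gives the surrogate
$$
\tilde\sigma(z_b;T)=|e_b+w_b\,\rho'(e_b)|,\qquad w_b=x_b^\top\big[\nabla^2F_{T\setminus b}(\hat\theta_T)\big]^{-1}x_b.\tag{2}
$$
The *single-weight* version replaces every $w_b$ by the weight of the point with the smallest tag. It requires one linear solve.

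**Example 1.** Let $x_1,\dots,x_N$ be a random permutation of the standard basis of $\mathbb R^N$, and let all $y_i=1$. Take $\rho(u)=u^2/2$ and $r(u)=(u^2+2u^4)/4$. Then $e_b=w_b=1/2$, so all ALO residuals equal $3/4$, and all ALO predictions at $x_N$ equal $0$. For $\alpha\ge1/N$, both accelerated intervals of [5] equal $[-3/4,3/4]$ and have coverage zero.

This is consistent with the theorems of [5], which assume a Gaussian design. It shows that the validity under exchangeability suggested in their discussion requires a modification of the method.

### 2.4 Assumptions

Neither assumption is needed for validity.

**Assumption 1 ($s$-accuracy).** The data are i.i.d. For every $T$, the score $\sigma(z;T)$ of a fresh point has a density bounded by $D$. With probability at least $1-1/N$,
$$
|v_I(b)-t_b|\le s\quad\text{for all }b\in[N]\text{ and }1\le|I|\le2k.\tag{3}
$$

**Assumption 2 (proportional regime).** The data are i.i.d., with $x_i\sim\mathcal N(0,\Sigma)$ and $y_i\mid x_i\sim\mathcal N(x_i^\top\theta^*,\omega_0^2)$, where $\omega_0>0$ is fixed. For a constant $C$,
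$$
1/C\le p/n\le C,\qquad \|\Sigma\|\le C/p,\qquad\|\theta^*\|^2\le Cp.
$$
The functions $\rho$ and $r$ attain their minimum value $0$ at $0$. Their second derivatives are $C$-Lipschitz, with $0\le\rho''\le C$ and $1/C\le r''\le C$.

## 3 Main results

### 3.1 Algorithm

Choose an integer tolerance $B\ge1$, and put
$$
a=A-3,\qquad L=65kB,\qquad \nu=\lceil(4n/a)\log N\rceil .
$$
We require $L<a$.

**Algorithm 1 (ALO with audit and peeling).**

*Training.*

1. Fit on all $n$ points and rank them by their surrogate scores.
2. Draw $i_1,\dots,i_\nu$ independently and uniformly from $[n]$. For each $l$, fit without $i_l$.
3. Draw a uniformly random set $J_k$ of $2k-1$ training points from those with ranks $a-L+1,\dots,a+L-1$. For $m=k,\dots,1$, fit without $J_m$. If $m>1$, obtain $J_{m-1}$ by deleting the members of $J_m$ with the largest and smallest score under this fit.

*Decision for a candidate $y$.* Set $z_N=(x_N,y)$. The first decision reached is final.

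4. (Audit.) If $d(\pi_{\{i_l,N\}},\pi_N)>B$ for some $l$, keep $y$.
5. If $\pi_N(N)\le a-L$, exclude $y$. If $\pi_N(N)>a+L$, keep $y$.
6. (Peeling.) For $m=k,\dots,1$, let $I=J_m\cup\{N\}$. If $d(\pi_I,\pi_N)>B$, keep $y$. Otherwise exclude $y$ if $N$ comes first in $I$ under $\pi_I$, and keep $y$ if $N$ comes last.

*Output:* the set $\hat C$ of kept candidates.

The algorithm makes $1+\nu+k=O(\alpha^{-1}\log n)$ fits, which are shared by all test points.

The audit is too small to detect a few wrong scores reliably. It works for a different reason: inconsistent rankings trigger the audit often enough to repay the coverage they lose. Peeling removes the first-order cost. Errors in the ranking change only the edges of the window in Step 3, and peeling from the outside forgets which edge points were drawn.

### 3.2 Guarantees

**Theorem 1.** *For every learner, surrogate and exchangeable distribution,*
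$$
\mathbb P\{y_N\in\hat C\}\ge1-\alpha+\frac1N .
$$

For real responses, let $M=\max_{i\le n}|y_i|$. Since $\mathbb P\{|y_N|>M\}\le1/N$, the bounded set $\hat C\cap[-M,M]$ is also valid.

**Theorem 2.** *Under Assumption 1, if $B\ge12DNs+4k$, then*
$$
\mathbb P\{y_N\in\hat C\}\le1-\alpha+\frac6N,\qquad \mathcal R(\hat C)\le\frac{4L^2}{N^2}+\frac7N .
$$
*For the smallest such $B$, the regret is $O(D^2s^2\log^2n+1/n)$.*

The next result concerns Lebesgue length. Under Assumption 2, let $\hat\theta$ be the fit on all $n$ points, and let
$$
\omega^2=\omega_0^2+\|\Sigma^{1/2}(\hat\theta-\theta^*)\|^2 .
$$
Let $\zeta$ be the $(1-\alpha/2)$ standard normal quantile. The oracle interval $x_N^\top\hat\theta\pm\zeta\omega$ has coverage exactly $1-\alpha$ given the training data.

**Theorem 3.** *Let Assumption 2 hold, and use (2) or its single-weight version. Take $B=\lceil\sqrt n\log^cn\rceil$ for a sufficiently large constant $c$. Then $\mathcal R(\hat C)=\tilde O(1/n)$ and*
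$$
\mathbb E\left[\frac{\operatorname{Leb}(\hat C\cap[-M,M])}{2\zeta\omega}\right]\le1+\tilde O\Big(\frac1n\Big).
$$

**Remark 1.** If no ALO formula is available, exact leave-one-out scores can serve as the surrogate. The method then trains the learner $O(n\log n)$ times, and $s$ measures only its stability.

## 4 Discussion

We now examine whether Algorithm 1 could be replaced by something simpler.

**Q1:** Could a better use of the $n$ exact leave-one-out fits achieve the same regret?

**Q2:** Could fewer observations be held out?

A *leave-one-out rule* is a possibly randomized procedure that uses only the data, the full fit evaluated at $x_N$, and each leave-$i$-out fit evaluated at $x_i$ and $x_N$. The jackknife, Jackknife+, Jackknife-minmax and the randomized rules of [7] all have this form.

**Theorem 4.** *There are constants $c,C>0$, depending only on $\alpha$, such that for $0<s\le c$ and $n\ge C$,*
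$$
c\,s^{4/3}-\frac2N\ \le\ \inf\ \sup\ \mathcal R\ \le\ C\Big(s^{4/3}+\frac1N\Big).
$$
*The infimum is over valid leave-one-out rules. The supremum is over problems satisfying Assumption 1 with $D=2$.*

At $s=n^{-1/2}$, the best leave-one-out rule has regret of order $n^{-2/3}$, while Algorithm 1 has regret $\tilde O(1/n)$ on the same class. This gives a worst-case answer to the efficiency question of [5]. Restricting to leave-one-out fits has a polynomial cost, and that cost can be avoided without refitting at the test point.

**Theorem 5.** *Suppose a valid procedure fits only on subsets of the training data, chosen adaptively, and at most $h$ distinct training points are ever omitted. Then on some problem satisfying Assumption 1 with $s=0$ and $D=1$,*
$$
\mathcal R\ge\alpha\,8^{-h-2}-\frac2N .
$$

Thus a valid procedure based on a single full fit has constant worst-case regret, even over perfect surrogates. Polynomially small regret requires $h=\Omega(\log n)$, and Algorithm 1 has $h\le\nu+2k-1$. Further acceleration is still possible within each fit: by Theorem 3, one linear solve can replace the matrix inversion.

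The results have limits. The lower bounds are worst-case statements and do not concern the Gaussian model specifically. The constants are not optimized, and the condition $L<a$ requires very large $n$. A failed audit can return a trivial set, so $B$ must be chosen large enough. We do not know whether the rate in Theorem 2 is attainable without an upper bound on $s$.

# Appendix

**Organization.** Section S.1 proves a combinatorial lemma about peeling. Sections S.2–S.6 prove Theorems 1–5 in order.

## S.1 The peeling lemma

In this section $\tau$ is an arbitrary ranking, and $(\pi_I^*)_{1\le|I|\le2k}$ is any family of rankings with $d(\pi_I^*,\tau)\le3B$.

To *peel* a set $I$ of even size, remove its first and last members under $\pi_I^*$. Then repeat on the remaining set, using that set's own ranking. Let $\operatorname{Top}(I)$ be the $|I|/2$ members removed as first.

For a ranking $\pi$, define the window $W(\pi)=\{b:a-L<\pi(b)\le a+L\}$. Put $\psi(j,\pi)=1$ if $\pi(j)\le a-L$, and $\psi(j,\pi)=0$ if $\pi(j)>a+L$. Otherwise put
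$$
\psi(j,\pi)=\mathbb P\{j\in\operatorname{Top}(I)\},
$$
where $I$ is uniform among the $2k$-subsets of $W(\pi)$ containing $j$.

**Lemma 1.** *(a) $\sum_j\psi(j,\tau)=a$.*

*(b) If $d(\pi,\tau)\le2B$, then $|\psi(j,\pi)-\psi(j,\tau)|\le1/N$ for every $j$.*

*Proof.* (a) A uniform $2k$-subset of $W(\tau)$ contains each member with probability $k/L$, and its top half has $k$ members. The window therefore contributes $(L/k)k=L$. The indices before it contribute $a-L$.

(b) *Cuts.* List the $\tau$-ranks of a $2k$-subset of $W(\tau)$ in increasing order, and let $g_1,\dots,g_{2k-1}$ be the gaps between them. Call $m\in\{1,\dots,k-1\}$ a *cut* if $g_m>8B$ and $g_{2k-m}>8B$.

We count the subsets that contain a prescribed member and have no cut. For each $m$, select one of the two gaps that is at most $8B$, and specify its length. This gives at most $(16B)^{k-1}$ choices and joins the points into $k+1$ rigid pieces. The subset is then determined by the position of the prescribed member in the list and by the left endpoints of the other $k$ pieces. So the probability of no cut is at most
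$$
2k(16B)^{k-1}\frac{\binom{2L-1}{k}}{\binom{2L-1}{2k-1}}\le2k\Big(\frac{16Bk}{L-k}\Big)^{k-1}\le8k\,4^{-k}\le\frac1N.\tag{4}
$$
The last step uses $2^k\ge2N$ and $k\ge4$.

*Matching the windows.* Call $b$ *early* if $\tau(b)\le a-L+2B$, *late* if $\tau(b)>a+L-2B$, and *interior* otherwise. The early indices include all those with $\pi(b)\le a-L$ and none with $\pi(b)>a+L$. Hence $W(\pi)$ contains exactly $2B$ early indices. It likewise contains exactly $2B$ late indices, and therefore all the interior ones.

Choose a bijection $\iota:W(\pi)\to W(\tau)$ that preserves these three classes and fixes each interior index.

*Peeling forgets the matching.* Let $I\subseteq W(\pi)$ have size $2k$, and suppose $\iota(I)$ has a cut $m$. Split $\iota(I)$ into its first $m$ members, a middle block, and its last $m$ members. Split $I$ correspondingly.

The middle block lies more than $8B$ from both ends of $W(\tau)$. It is therefore interior and common to $I$ and $\iota(I)$. In both sets, every other member is more than $6B$ away from it in $\tau$-rank, on the appropriate side. So every ranking in the family orders the three blocks correctly.

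The first $m$ rounds thus remove the first block from the top and the last block from the bottom. The later rounds are identical for $I$ and $\iota(I)$. In particular, interior members receive the same decision in both sets, early members are in the top half, and late members are not.

If $j$ is interior, this coupling and (4) give (b). If $j$ is early, both $\psi(j,\pi)$ and $\psi(j,\tau)$ lie in $[1-1/N,1]$. If $j$ is late, both lie in $[0,1/N]$. ∎

## S.2 Proof of Theorem 1

Fix the $N$ points and their tags. Let $\phi_j$ be the probability that Algorithm 1 excludes $y_j$ when trained on the other points. By exchangeability, the miscoverage is $N^{-1}\mathbb E\sum_j\phi_j$. It suffices to show that
$$
\sum_j\phi_j\le a+2=A-1 .
$$

Write $j\to i$ if $d(\pi_{\{i,j\}},\pi_j)\le B$. In particular, $j\to j$. Let $f_j=n^{-1}\#\{i:j\not\to i\}$, and let $\psi_j$ be the exclusion probability when Step 4 is skipped. Then
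$$
\phi_j=(1-f_j)^\nu\psi_j .
$$

*Points consistent with a fixed point.* Fix $i$ and let $K_i=\{j:j\to i\text{ and }i\to j\}$. Apply Lemma 1 with $\pi_i$ as the reference ranking. Take $\pi_I^*=\pi_I$ if $d(\pi_I,\pi_i)\le3B$, and $\pi_I^*=\pi_i$ otherwise.

For $j\in K_i$, the triangle inequality through $\pi_{\{i,j\}}$ gives $d(\pi_j,\pi_i)\le2B$. A run of Step 6 that excludes $y_j$ has used only rankings within $B$ of $\pi_j$, and each of these equals its starred version. Hence
$$
\psi_j\le\psi(j,\pi_j)\le\psi(j,\pi_i)+1/N .
$$
Summing over $K_i$ gives
$$
\sum_{j\in K_i}\psi_j\le a+1.\tag{5}
$$

*The audit pays for the rest.* Let $\gamma=a/(4n)$, so that $(1-\gamma)^\nu\le1/N$. Let $G=\{j:f_j\le\gamma\}$. The indices outside $G$ contribute at most 1 to $\sum_j\phi_j$.

Let $\Psi=\sum_{j\in G}\psi_j$. If $\Psi\le a$, we are done. Otherwise, (5) gives for every $i\in G$
$$
\Psi\le a+1+\sum_{j\in G}\psi_j\big(\mathbf 1\{j\not\to i\}+\mathbf 1\{i\not\to j\}\big).
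$$
Averaging over $i\in G$ with weights $\psi_i/\Psi$, and using $\psi_i\le1$, we get
$$
\Psi\le a+1+\frac2\Psi\sum_{i,j\in G}\psi_i\psi_j\mathbf 1\{j\not\to i\}\le a+1+\frac{2n}a\sum_{j\in G}\psi_jf_j .
$$
By concavity, for $0\le f\le\gamma$,
$$
1-(1-f)^\nu\ge\frac f\gamma\Big(1-\frac1N\Big)\ge\frac{2n}af .
$$
Therefore
$$
\sum_{j\in G}\phi_j\le\Psi-\frac{2n}a\sum_{j\in G}\psi_jf_j\le a+1 .
$$
Adding the contribution from outside $G$ completes the proof. ∎

## S.3 Proof of Theorem 2

Let $\mathcal G$ be the event that (3) holds and every closed interval of length $4s$ contains fewer than $B$ of the $t_b$. This event is symmetric in the $N$ points.

**Lemma 2.** *Under Assumption 1, if $B\ge12DNs+4k$, then $\mathbb P(\mathcal G)\ge1-2/N$.*

*Proof.* Call a $2k$-set $I$ *tight* if the scores $(v_I(b))_{b\in I}$ have range at most $6s$. Given $Z_{-I}$, these scores are i.i.d. with density at most $D$. So $I$ is tight with probability at most $2k(6Ds)^{2k-1}$.

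If (3) holds and $\mathcal G$ fails, there are at least $\binom B{2k}$ tight sets. By Markov's inequality, this has probability at most
$$
2k(6Ds)^{2k-1}\Big(\frac N{B-2k}\Big)^{2k}\le N2^{1-2k}\le\frac1N,
$$
because $B-2k\ge\max(2k,12DNs)$. ∎

On $\mathcal G$, two vectors within $s$ of $t$ can order $b$ and $b'$ differently only if $|t_b-t_{b'}|\le2s$. Their rankings are therefore within $B$ of each other. So all checks in Algorithm 1 pass, whichever point is the test point.

Apply Lemma 1 with $\pi_I^*=\pi_I$ and the FCP ranking $\tau$. It gives $\sum_j\phi_j\ge a-1=A-4$ on $\mathcal G$. Hence the miscoverage is at least
$$
\Big(1-\frac2N\Big)\frac{A-4}N\ge\frac{A-5}N .
$$
This proves the coverage bound and bounds the first term of (1) by $5/N$.

On $\mathcal G$, Step 5 agrees with FCP whenever $|\tau(j)-A|\ge2L$. The sum of $|\tau(j)-A|$ over the remaining indices is at most $4L^2$. So the second term of (1) is at most $4L^2/N^2+2/N$. ∎

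## S.4 Proof of Theorem 3

We use the standard bound $\|X\|=O(1)$ for the design matrix, tail bounds for conditionally Gaussian variables, and the Hanson–Wright inequality. Allowing a factor $\log^3n$ over the standard deviation, each estimate fails with probability at most $2e^{-c\log^3n}$. Only $e^{O(\log^2n)}$ estimates are needed, so all hold on an event $\Omega$ with $\mathbb P(\Omega^c)\le n^{-2}$.

Write $U\prec a_n$ if $|U|=\tilde O(a_n)$ on $\Omega$, uniformly in all indices. Put $\omega_T^2=\omega_0^2+\|\Sigma^{1/2}(\hat\theta_T-\theta^*)\|^2$.

**Lemma 3.** *Let $T\subset[N]$ with $|T|\ge N-2k-1$. Let $b\notin T$ and $T'=T\cup\{b\}$. For either surrogate,*
$$
\omega_T\prec1,\qquad\|\hat\theta_{T'}-\hat\theta_T\|\prec1,\qquad\omega_{T'}-\omega_T\prec n^{-1},\qquad\tilde\sigma(z_b;T')-\sigma(z_b;T)\prec n^{-1/2}.
$$

*Proof.* Write $\theta=\hat\theta_T$, $\theta'=\hat\theta_{T'}$ and $\kappa=\rho'(y_b-x_b^\top\theta')$. From $F_T(\theta)\le F_T(0)$ we get $\|\theta\|^2\prec n$, and so $\omega_T\prec1$.

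Optimality gives $\nabla F_T(\theta')=\kappa x_b$, whence $\kappa\,x_b^\top(\theta'-\theta)\ge0$. Since $\rho'$ is monotone, $|\kappa|\le|\rho'(y_b-x_b^\top\theta)|\prec1$. Strong convexity then gives $\|\theta'-\theta\|\prec1$.

Let $H=\nabla^2F_T(\theta)$ and $\delta=\kappa H^{-1}x_b$. Let $\bar X$ be the design matrix of $T$ stacked on the identity. Since the second derivatives are Lipschitz and $\|\bar X\|=O(1)$,
$$
\|\nabla^2F_T(\theta+u)-H\|=O(\|\bar Xu\|_\infty).\tag{6}
$$
The vector $x_b$ is independent of $(\bar X,H)$, so $\|\bar X\delta\|_\infty\prec n^{-1/2}$. By (6), $\|\nabla F_T(\theta+\delta)-\kappa x_b\|\prec n^{-1/2}$. Strong convexity yields
$$
\|\theta'-\theta-\delta\|\prec n^{-1/2}.\tag{7}
$$
Applying (6) again gives $\|\nabla^2F_T(\theta')-H\|\prec n^{-1/2}$. Therefore
$$
w_b-x_b^\top H^{-1}x_b\prec n^{-1/2},\qquad x_b^\top(\theta'-\theta)-\kappa w_b\prec n^{-1/2},
$$
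which proves the claim for (2).

By Hanson–Wright, $x_b^\top H^{-1}x_b-\operatorname{tr}(\Sigma H^{-1})\prec n^{-1/2}$. A positive semidefinite rank-one update of the Hessian changes this trace by $O(1/n)$. Hence
$$
w_b-\operatorname{tr}\big(\Sigma[\nabla^2F_{T'}(\theta')]^{-1}\big)\prec n^{-1/2}.
$$
This trace is the same for every $b\in T'$, which proves the single-weight claim.

Finally, let $u=\Sigma(\theta-\theta^*)$, so that $\|u\|\prec n^{-1/2}$. Then
$$
\omega_{T'}^2-\omega_T^2=2\kappa\,u^\top H^{-1}x_b+2u^\top(\theta'-\theta-\delta)+\|\Sigma^{1/2}(\theta'-\theta)\|^2 .
$$
Each term is $\prec n^{-1}$: the first by independence of $x_b$, the second by (7), and the third because $\|\Sigma\|=O(1/n)$. Since $\omega_T\ge\omega_0$, the proof is complete. ∎

**Step 1: accuracy.** Let $b\in I$ with $|I|\le2k+1$. By Lemma 3, the vector $\hat\theta_{[N]\setminus I}-\hat\theta_{[N]\setminus b}$ has norm $\prec1$. It is independent of $x_b$, so
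$$
x_b^\top(\hat\theta_{[N]\setminus I}-\hat\theta_{[N]\setminus b})\prec n^{-1/2}.\tag{8}
$$
For $b\notin I$, combine the last bound of Lemma 3 with (8) for $I\cup\{b\}$. Thus Assumption 1 holds with $D=1/\omega_0$ and some $s=\tilde O(n^{-1/2})$, which we take large enough to bound (8) as well. For large $c$, Theorem 2 gives the regret bound.

On $\Omega\cap\mathcal G$, the checks pass for every candidate $y$. Indeed, replace $t_N$ by $|y-x_N^\top\hat\theta|$. By (8), every vector $v_I$ used by the algorithm is within $s$ of the modified $t$. Interval counts rise by at most one, so ranks still differ by at most $B$.

**Step 2: the window.** Let $q^+$ and $q^-$ be the $(a-L)$-th and $(a+L)$-th largest surrogate scores in the training sample. Put $\Delta=\max_\pm|q^\pm/\omega-\zeta|$. We claim that
$$
\mathbb P\{\Delta>u\}\le\tilde O(1/n)/u^2\qquad(0<u\le\zeta/2).\tag{9}
$$

The variables $U_i=|y_i-x_i^\top\hat\theta_{[n]\setminus i}|/\omega_{[n]\setminus i}$ have the half-normal distribution function $F$. Define $U_1',U_2'$ in the same way from the fit on $[n]\setminus\{1,2\}$. These two are independent half-normal variables, and $U_i-U_i'\prec n^{-1/2}$.

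For fixed $u$, put $\eta_i=\mathbf 1\{U_i\le u\}-F(u)$ and $\eta_i'=\mathbf 1\{U_i'\le u\}-F(u)$. As in [14], integrating out $z_1$ or $z_2$ shows that
$$
\mathbb E\,\eta_1\eta_2=\mathbb E(\eta_1-\eta_1')(\eta_2-\eta_2').
$$
On $\Omega$, the product on the right vanishes unless both $U_i'$ are within $\tilde O(n^{-1/2})$ of $u$. So this covariance is $\tilde O(1/n)$, and the empirical distribution function of the $U_i$ has variance $\tilde O(1/n)$ at each point.

The surrogate scores divided by $\omega$ are within $\tilde O(n^{-1/2})$ of the $U_i$ on $\Omega$. Also $(a\pm L)/n=\alpha+\tilde O(n^{-1/2})$, and $F'$ is bounded below on $[\zeta/2,3\zeta/2]$. Chebyshev's inequality now gives (9).

**Step 3: the form of the set.** Let $\hat\theta_m$ be the fit without $J_m$, and put $\xi_m=x_N^\top(\hat\theta_m-\hat\theta)$. Let $\underline R_m$ and $\overline R_m$ be the extreme scores in $J_m$ under this fit. Define $Q_1=\xi_1+\overline R_1$ and
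$$
Q_m=\operatorname{median}(\xi_m+\underline R_m,\ Q_{m-1},\ \xi_m+\overline R_m),\qquad Q(\xi)=\operatorname{median}(q^-,Q_k,q^+).
$$
The function $Q$ takes values in $[q^-,q^+]$ and is 1-Lipschitz in the supremum norm.

Work on $\Omega\cap\mathcal G\cap\{\Delta\le\zeta/2\}$, where $q^->\|\xi\|_\infty$ for large $n$. A candidate $x_N^\top\hat\theta+u$ with $u\in[q^-,q^+]$ has score $u-\xi_m$ under the $m$-th fit. By induction on $m$, if it reaches round $m$ it is eventually excluded exactly when $u>Q_m$, apart from ties. Negative residuals are symmetric. So, up to finitely many points, $\hat C$ equals
$$
C^\circ=x_N^\top\hat\theta+[-Q(-\xi),\,Q(\xi)].
$$

**Step 4: from coverage to length.** Let $\mathcal F$ be generated by the training data, their tags and the random draws. Given $\mathcal F$, the residual $e=y_N-x_N^\top\hat\theta$ and the vector $\xi$ are jointly centered Gaussian. By Lemma 3,
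$$
2\operatorname{Cov}(e,\xi_m\mid\mathcal F)=\omega^2-\omega_{[n]\setminus J_m}^2+\operatorname{Var}(\xi_m\mid\mathcal F)\prec n^{-1}.
$$
Thus $\xi=\xi^\perp+\beta e$, where $\xi^\perp$ is conditionally independent of $e$, and $\|\beta\|_\infty\le b_n=\tilde O(1/n)$ on $\Omega$.

Let $\mathcal T=\{\Delta\le\zeta/2,\ \|\beta\|_\infty\le b_n\}\in\mathcal F$. By (9) and integration,
$$
\mathbb P(\mathcal T^c)=\tilde O(1/n),\qquad\mathbb E[\Delta^2\mathbf 1_{\mathcal T}]=\tilde O(1/n).
$$

Put $Q_\pm=Q(\pm\xi^\perp)$. On $\mathcal T$ we have $|Q(\pm\xi)-Q_\pm|\le b_n|e|$. So $C^\circ$ covers $y_N$ whenever $-Q_-\le(1+b_n)e\le Q_+$. Let $\varphi$ be the standard normal density. A second-order expansion of the normal distribution function at $\zeta$ gives, on $\mathcal T$,
$$
\mathbb P\{y_N\in C^\circ\mid\mathcal F\}\ge1-\alpha+\varphi(\zeta)\,\mathbb E\Big[\frac{Q_++Q_-}\omega-2\zeta\,\Big|\,\mathcal F\Big]-O(\Delta^2+b_n).
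$$
By Theorem 2 and Step 3, $\mathbb P(\{y_N\in C^\circ\}\cap\mathcal T)\le1-\alpha+O(1/n)$. Since $\operatorname{Leb}(C^\circ)\le Q_++Q_-+2b_n|e|$ on $\mathcal T$, we conclude that
$$
\mathbb E\big[\mathbf 1_{\mathcal T}\operatorname{Leb}(C^\circ)/\omega\big]\le2\zeta+\tilde O(1/n).
$$

The complement of $\Omega\cap\mathcal G\cap\mathcal T$ has probability $\tilde O(1/n)$. On it, the truncated set has length at most $2M$. The $y_i$ are Gaussian with bounded variance and $\omega\ge\omega_0$, so this event contributes $\tilde O(1/n)$. ∎

## S.5 Proof of Theorem 4

**A consequence of validity.** Consider a valid procedure with $\mathcal R+1/N\le\epsilon$ on a problem whose scores $t_b$ are almost surely distinct. Given the $N$ points, let $\phi_b$ be its exclusion probability when $b$ is the test point and the others are presented in random order. Let $\phi_b^*=\mathbf 1\{\tau(b)\le A\}$.

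A random permutation of fixed points is exchangeable. Validity therefore implies that the slack $S=A+1-\sum_b\phi_b$ is nonnegative for every data set. By (1),
$$
\mathbb E S\le2N\epsilon,\qquad\mathbb E\sum_b|\tau(b)-A|\,|\phi_b-\phi_b^*|\le N^2\epsilon.\tag{10}
$$

### Lower bound

Let $\ell=s^{2/3}$, with $s$ small enough that $15\ell\le\alpha$. Since $\mathcal R\ge-1/N$, we may assume that $N\ell^2$ exceeds a large absolute constant. Let $\epsilon$ be the worst-case regret plus $1/N$.

*The problems.* Let $y=0$ and $x=(g,\upsilon)$. The group $g$ equals $0,1,2$ with probabilities $\ell$, $(1-\ell)/2$ and $(1-\ell)/2$. The variable $\upsilon$ is uniform on $[\alpha+3\ell,\alpha+4\ell]$ in group 0, and on $[0,1]$ otherwise. For parameters $(u,w)$, define
$$
\operatorname{pos}_{u,w}(x)=\upsilon+u\mathbf 1\{g=1\}+w\mathbf 1\{g=2\},\qquad\mu_{u,w}=3-\operatorname{pos}_{u,w}.
$$

Let $\chi(T)\in\mathbb Z_2^2$ record the parities of the numbers of group-1 and group-2 points in $T$. Let $\chi_0$ be its most likely value on $N$ points. For $u'\in\{u,u+s\}$ and $w'\in\{w,w+s\}$, the learner with index $(u,w,u',w')$ returns

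- $\mu_{u',w}$ if $|T|=N-2$ and $\chi(T)=\chi_0+(1,0)$;
- $\mu_{u,w'}$ if $|T|=N-2$ and $\chi(T)=\chi_0+(0,1)$;
- $\mu_{u,w}$ otherwise.

Use absolute residuals, with the residuals of $\mu_{u,w}$ as surrogates. Each such problem satisfies Assumption 1 with $D=2$, and all have the same data distribution.

Let $\Lambda=s\lceil14\ell/s\rceil\le15\ell$, and let $(u,w)$ range over the grid of mesh $s$ in $[0,\Lambda]^2$. At a group-0 position $q$, the distribution function of $\operatorname{pos}_{u,w}$ is within $\ell$ of $q-(u+w)/2$. It is therefore at least $\alpha+2\ell$ at the corner $(0,0)$, and at most $\alpha-2\ell$ at the other three corners.

Let $E$ be the event that the sample has parity $\chi_0$, that group 0 has at least $N\ell/2$ members, and that at all four corners the empirical distribution function of the positions has uniform error at most $\ell/2$. The Chebyshev and Dvoretzky–Kiefer–Wolfowitz inequalities give $\mathbb P(E)\ge1/5$. Define
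$$
\Gamma(u,w)=\mathbb E\Big[\mathbf 1_E\sum_{b:\,g_b=0}\phi_b\Big]\quad\text{under the learner }(u,w,u,w).
$$

*Validity forces near-additivity.* On $E$, under the learner $(u,w,u',w')$, the parameter $u'$ is used exactly when the two omitted points belong to groups 0 and 1. Likewise, $w'$ is used exactly when they belong to groups 0 and 2. Consequently:

- for a group-0 test point, the rule has the same input as under $(u',w',u',w')$;
- for a group-1 test point, its input does not depend on $w'$;
- for a group-2 test point, its input does not depend on $u'$.

Take the alternating sum of $\mathbb E[\mathbf 1_E\sum_b\phi_b]$ over the four choices of $(u',w')$. The contributions of groups 1 and 2 cancel. Since $S\ge0$, (10) gives
$$
|\Gamma(u+s,w+s)-\Gamma(u+s,w)-\Gamma(u,w+s)+\Gamma(u,w)|\le4N\epsilon .
$$
Summing over the cells of the grid, and using $s^2=\ell^3$,
$$
|\Gamma(\Lambda,\Lambda)-\Gamma(\Lambda,0)-\Gamma(0,\Lambda)+\Gamma(0,0)|\le900N\epsilon/\ell.\tag{11}
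$$

*FCP is far from additive.* On $E$, FCP keeps all of group 0 at $(0,0)$ and excludes all of it at the other corners. At each corner, these points satisfy $|\tau(b)-A|\ge N\ell$. By (10), each corner value of $\Gamma$ is within $N\epsilon/\ell$ of its FCP value.

The left side of (11) is therefore at least $N\ell/10-4N\epsilon/\ell$. Hence $\epsilon\ge\ell^2/9040=s^{4/3}/9040$.

### Upper bound

We localize the random threshold of [7] and add a check that keeps it valid. Put
$$
B=\lceil24Ns\rceil+4k,\quad H=2B,\quad\lambda=\lceil(NH^2)^{1/3}\rceil,\quad a'=A-1-\lceil3H^2/\lambda\rceil .
$$
For small $s$ and large $n$, we have $H\le\lambda\le a'$. Let $R_{ji}=v_{\{i,j\}}(j)$. Call $j$ *regular* if
$$
\max_{i\ne j}|R_{ji}-t_j|\le s\qquad\text{and}\qquad\#\{i\ne j:|R_{ij}-t_j|\le3s\}\le H .
$$
Let $d_j$ count the indices $i$ that precede $j$ under $\pi_{\{i,j\}}$. The rule keeps an irregular test point. It excludes a regular one with probability $g(d_j)$, where
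$$
g(d)=\min\{1,(a'+\lambda-d)_+/(2\lambda)\}.
$$
This is a leave-one-out rule, and $\sum_{d\ge0}g(d)=a'+1/2$.

For regular $j$, let $o_j$ count the regular points preceding it under $\tau$. Let $d_j'\le d_j$ be the count $d_j$ restricted to regular points. If two regular points $i,j$ are ordered differently by $\tau$ and $\pi_{\{i,j\}}$, then $|t_i-t_j|\le2s$. Every regular $b\neq j$ between them, including $i$, then has $|R_{bj}-t_j|\le3s$. So $|o_i-o_j|\le H$.

It follows that $|d_j'-o_j|\le H$. Also, the sum of $d_j'-o_j$ over an initial segment of the order counts the reversed pairs crossing its end, and so lies in $[0,H^2]$.

At most $4H$ indices have $o_j$ at distance less than $H$ from a kink of $g$. Each contributes at most $H/(2\lambda)$ to the difference below. The remaining indices on the sloped part form a segment and contribute at most $H^2/(2\lambda)$ in total. Thus
$$
\Big|\sum_{j\text{ regular}}\big(g(d_j')-g(o_j)\big)\Big|\le3H^2/\lambda .
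$$
Since $g(d_j)\le g(d_j')$, the exclusion probabilities sum to at most $A$ on every data set. This proves validity.

On the event $\mathcal G$ of Lemma 2, all points are regular. The sum is then at least $A-2-6H^2/\lambda$, and the rule agrees with FCP outside $O(\lambda)$ ranks of $A$. By (1),
$$
\mathcal R=O\Big(\frac{H^2}{\lambda N}+\frac{\lambda^2}{N^2}+\frac1N\Big)=O\Big(s^{4/3}+\frac1N\Big).\qquad∎
$$

## S.6 Proof of Theorem 5

If $h+1>N/8$, the claim follows from $\mathcal R\ge-1/N$. Assume otherwise.

Let $y=0$ and let $x$ be uniform on $[0,1]$. Divide $[0,1]$ into $N^3$ equal cells, and let $\mu$ be the map that rearranges them by a uniformly random permutation. The learner that always returns $\mu$, with exact residuals as surrogates, satisfies Assumption 1 with $s=0$ and $D=1$. Let $\epsilon$ be the largest regret over these finitely many problems, plus $1/N$.

Draw an independent copy $\mu'$. Given the data, let $K$ be the $\lceil3N/4\rceil$ points with the largest values of $\mu$. Define a hybrid learner that returns $\mu'$ and its residuals if its training set contains all of $K$, and returns $\mu$ and its residuals otherwise. By validity, its exclusion probabilities sum to at most $A+1$.

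For a test point in $K$, every fit returns $\mu$. Under $\mu$, points outside $K$ have $\tau(b)-A\ge N/4$. So by (10), the expected contribution of $K$ is at least
$$
A+1-2N\epsilon-4N\epsilon .
$$

For a test point outside $K$, the run coincides with the run under $\mu'$ as long as no point of $K$ is omitted. With probability at least $1-1/N$, the data lie in distinct cells. In that case $K$ is a uniformly random subset, independent of the run under $\mu'$. It avoids the test point and all omitted points with probability at least $8^{-h-1}$. By (10), the expected contribution from outside $K$ is at least $8^{-h-1}(A-2N\epsilon)$.

Combining the two contributions,
$$
A+1\ge A+1-6N\epsilon+8^{-h-1}(A-2N\epsilon).
$$
Hence $\epsilon\ge8^{-h-2}A/N\ge\alpha8^{-h-2}-1/N$, which proves the theorem. ∎
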